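\documentclass[12pt, a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}

\newcommand\X{\mathbf x}
\newcommand\bi{\mathbf i}
\newcommand\bY{\mathbf Y}
\newcommand\bR{{\mathbb R}}
\newcommand\bZ{{\mathbb Z}}
\newcommand\wh{\widehat}
\newcommand\cov{\mathrm{Cov}}
\newcommand\e{{\mathbb E}}
\newcommand\p{{\mathbb P}}
\newcommand\var{{\rm Var}}
\newcommand\tr{{\mathrm{tr}}}
\newcommand\sgn{\mathop{\rm sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
\Large Moment inequalities for quadratic forms\\ under optimal covariance decay.
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find the exact rate at which covariances of products of weakly dependent random variables must decay for the central moments of their quadratic forms to be controlled by the Frobenius norm. For the moment of order $\nu>0$, the necessary and sufficient rate is $O(k^{-2\lceil \nu/2\rceil})$. This answers a question of Yaskov on higher moments and weakens his condition for the variance. We extend the result to polynomials of any degree and apply it to sample covariance matrices and long-run variance estimators.
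\end{abstract}

\section{Introduction}
Many arguments in time series analysis and random matrix theory need to bound the moments of a centred quadratic form $\sum_{i,j}a_{ij}X_iX_j$ in terms of $\sum_{i,j}a_{ij}^2$. For independent variables such bounds are classical (e.g., see Lemma B.26 in Bai and Silverstein \cite{BS}). For causal functions of independent innovations, related bounds are given by Xiao and Wu \cite{XW} and Richter and Dahlhaus \cite{RD}.

Less is known if one only assumes that two products of $X_i$'s separated by a time gap $k$ have covariance at most $\varphi_k$ in absolute value. Even moments of weighted sums were bounded under summability conditions on $\varphi_k$ by Koml\'os and R\'ev\'esz \cite{KR}, Gaposhkin \cite{G}, and Longnecker and Serfling \cite{LS}. For the $m$th moment of an unweighted sum, Doukhan and Louhichi \cite{DL} reached the rate $\varphi_k=O(k^{-m/2})$, allowing repeated factors in the products. Karagulyan \cite{K} treated multilinear forms in bounded variables whose mixed moments are absolutely summable over all sets of indices. The closest work to ours is Yaskov \cite{Y}. He bounded the variance of a quadratic form with zero diagonal when $\sum_k k\varphi_k<\infty$, using only products of distinct variables. In Remark 2.3 of \cite{Y} he left open whether conditions of this type give higher moments.

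We show that they do, and we determine the exact condition. For even $q$, the $q$th moment inequality holds as soon as $\varphi_k=O(k^{-q})$, and the factor in our bound has the optimal order in every dimension. For $q=2$ this improves the main theorem of \cite{Y}. For a real order $\nu>0$, the necessary and sufficient condition is $\varphi_k=O(k^{-2\lceil\nu/2\rceil})$, so the critical exponent is a step function of $\nu$. We also obtain the corresponding result for polynomials of degree $d$, where the exponent is $d\lceil\nu/2\rceil$. The proofs combine a pointwise inequality that removes repeated indices with a multiscale estimate for sums of cumulants.

We state the inequalities and their converses in Section 2, give applications in Section 3, and prove everything in Section 4.

\section{Main results}
Fix an even integer $m\geqslant4$. Consider centred random variables $\{X_k\}_{k=1}^\infty$ with bounded $m$th moments, numbers $\varphi_1\geqslant\varphi_2\geqslant\ldots\geqslant0$, and the inequalities
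\begin{equation}\label{cov}
|\cov(X_{i_1}\cdots X_{i_u},\,X_{i_{u+1}}\cdots X_{i_s})|\leqslant\varphi_{i_{u+1}-i_u},\qquad 1\leqslant u<s\leqslant m.
\end{equation}
We use two versions of this assumption, with distinct and with repeated indices:
\begin{itemize}
\item[$(D_m)$] \eqref{cov} holds whenever $i_1<\ldots<i_s$;
\item[$(R_m)$] \eqref{cov} holds whenever $i_1\leqslant\ldots\leqslant i_u<i_{u+1}\leqslant\ldots\leqslant i_s$.
\end{itemize}
The weaker condition $(D_m)$ is the one proposed in \cite{Y}, and $(R_m)$ is taken from \cite{DL}. Both survive division of all $X_k$ by a constant greater than one, so we normalize by $\e|X_k|^{m-2}\leqslant1$. For $p\geqslant2$, put $\X_p=(X_1,\ldots,X_p)$,
\[\Phi_0=\sup_{k\geqslant1}\e X_k^m,\qquad \Psi_p=\max_{1\leqslant k<p}k^{m/2}\varphi_k.\]
We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix, or an array. In particular, $\|A\|^2=\tr(AA^\top)$. The $L_q$ norm of a random variable is $\|\cdot\|_q$.

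\begin{theorem}\label{t1}
Let $(D_m)$ hold. There is $C>0$ depending only on $m$ such that
\begin{equation}\label{lin}
\e(\X_p^\top a)^m\leqslant C(\Phi_0+\Psi_p)\|a\|^m,\qquad a\in\bR^p.
\end{equation}
If $m=2q$ with $q$ even, then, for every $p\times p$ matrix $A$ with zero diagonal,
\begin{equation}\label{quad}
\e(\X_p^\top A\X_p-\e\X_p^\top A\X_p)^q\leqslant C(\Phi_0+\Psi_p)\|A\|^q.
\end{equation}
\end{theorem}

Theorem 2.1 in \cite{Y} is the case $m=4$ with $\Phi_1=\sum_k k\varphi_k$ in place of $\Psi_p$. By monotonicity, $\Psi_p\leqslant2\Phi_1$, while $\varphi_k=k^{-2}$ gives $\Psi_p=1$ and $\Phi_1=\infty$. In \cite{Y}, \eqref{cov} is imposed only for $s=2,4$, and this is enough here too. Indeed, multiply all $X_k$ by one independent symmetric random sign. The covariances with $s=3$ become zero, whereas those with $s=2,4$ and both sides of \eqref{lin} and \eqref{quad} do not change.

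As in \cite{Y}, the diagonal of $A$ needs a separate assumption. If $q=2$, suppose that $\cov(X_i^2,X_j^2)\leqslant\phi_{j-i}$ for $i<j$, where $\phi_k\geqslant0$, and put $\Psi_p'=\sum_{k<p}\phi_k$. If $q\geqslant4$, suppose that $\{X_k^2-\e X_k^2\}_{k=1}^\infty$ satisfies $(D_q)$ with non-increasing coefficients $\phi_k$, and put $\Psi'_p=\max_{k<p}k^{q/2}\phi_k$.

\begin{theorem}\label{t2}
Let $m=2q$ with $q$ even, and let $(D_m)$ and the above assumption hold. There is $C>0$ depending only on $m$ such that, for every $p\times p$ matrix $A$,
\[\e(\X_p^\top A\X_p-\e\X_p^\top A\X_p)^q\leqslant C(\Phi_0+\Psi_p+\Psi_p')\|A\|^q.\]
\end{theorem}

We turn to higher degrees. Let $\nabla^hf$ be the array of all partial derivatives of $f$ of order $h$. Following Adamczak and Wolff \cite{AW}, we state the bound through the expectations of these arrays.

\begin{theorem}\label{t3}
Let $m=dq$ with $q$ even, and let $f$ be a polynomial on $\bR^p$ of degree at most $d$. Assume that either $(R_m)$ holds, or $(D_m)$ holds, $|X_k|\leqslant1$ for all $k$, and $f$ is affine in each variable. There is $C>0$ depending only on $m$ such that
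\[\|f(\X_p)-\e f(\X_p)\|_q\leqslant C\sum_{h=1}^d(1+\Phi_0+\Psi_p)^{h/m}\,\|\e\nabla^hf(\X_p)\|.\]
\end{theorem}

\noindent{\bf Example 1.} Suppose that every product of at most $m$ distinct $X_k$'s has mean zero, as is the case for martingale differences. Then Theorem \ref{t1} holds with $\Psi_p=0$. The variables may be unbounded, and their squares may be arbitrarily dependent.

\noindent{\bf Example 2.} Suppose that $\sup_k\e|X_k|^{m\delta}<\infty$ for some $\delta>1$, and let $\alpha_k$ be the strong mixing coefficients of $\{X_k\}_{k=1}^\infty$. Davydov's inequality (Corollary A.2 in Hall and Heyde \cite{HH}) gives $(R_m)$ with $\varphi_k$ proportional to $\alpha_k^{1-1/\delta}$. Take $m=2q$ with $q$ even. By Theorem \ref{t3}, the $q$th central moment of $\X_p^\top A\X_p$ is $O(\|A\|^q)$, uniformly in $p$ and $A$, if $\alpha_k^{1-1/\delta}=O(k^{-q})$. The usual argument through absolutely summable cumulants asks for $\sum_kk^{2q-2}\alpha_k^{1-1/\delta}<\infty$.

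\medskip
The next theorem shows that our rates for $\varphi_k$ cannot be weakened, even for bounded variables that satisfy the covariance conditions of all orders.

\begin{theorem}\label{t4}
Let $d\geqslant1$ be an integer, $\nu>0$, and $r=\lceil\nu/2\rceil$. If $\sup_kk^{dr}\varphi_k=\infty$, then there are centred $\{-1,1\}$-valued random variables $\{X_k\}_{k=1}^\infty$ such that
\begin{itemize}
\item[$(1)$] $(R_m)$ holds for every $m$, and any $2dr-1$ of the variables are independent,
\item[$(2)$] $\e|f_j(\X_{p_j})|^\nu\to\infty$ as $j\to\infty$ for some $p_j$ and some homogeneous multilinear polynomials $f_j$ of degree $d$ whose squared coefficients sum to one.
\end{itemize}
\end{theorem}

By $(1)$, these polynomials have $\e\nabla^hf_j(\X_{p_j})=0$ for $0\leqslant h<d$, and $\|\nabla^df_j\|^2=d!$. Hence, if $dr\geqslant2$, the rate $\varphi_k=O(k^{-dr})$ is necessary and sufficient for a dimension-free $L_\nu$ version of Theorem \ref{t3}. For quadratic forms we obtain the following criterion.

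\begin{corollary}\label{c1}
For $\nu>0$ and $r=\lceil\nu/2\rceil$, the following are equivalent:
\begin{itemize}
\item[$(1)$] $\varphi_k=O(k^{-2r})$,
\item[$(2)$] for each centred sequence $\{X_k\}_{k=1}^\infty$ that has bounded moments of order $4r$ and satisfies $(D_{4r})$, there is $C>0$ such that
\[\e|\X_p^\top A\X_p-\e\X_p^\top A\X_p|^\nu\leqslant C\|A\|^\nu\]
for all $p$ and all $p\times p$ matrices $A$ with zero diagonal.
\end{itemize}
\end{corollary}

Thus the variance inequality needs exactly $\varphi_k=O(k^{-2})$, and every moment of order $\nu\in(2,4]$ needs exactly $\varphi_k=O(k^{-4})$.

\begin{remark}\rm
If $\varphi_1\leqslant\min\{1,\Phi_0\}$, the factor $\Phi_0+\Psi_p$ in \eqref{quad} has the optimal order for each $p$. Given $k<p$, let $X_1=\ldots=X_{k+1}=\xi$ and $X_i=0$ for $i>k+1$, where $\p(\xi=1)=\p(\xi=-1)=\varphi_k/4$ and $\xi=0$ otherwise. Then $(D_m)$ holds. If $a_{ij}=1$ for distinct $i,j\leqslant k+1$ and $a_{ij}=0$ otherwise, then $\X_p^\top A\X_p=\|A\|^2\xi^2$, and the left side of \eqref{quad} is at least $2^{-q-1}k^q\varphi_k\|A\|^q$. For the term $\Phi_0$, take the form $X_1X_2$ with $X_k=\zeta\varepsilon_k$, where $\e\zeta^m=\Phi_0$, $\e|\zeta|^{m-2}\leqslant1$, and $\varepsilon_k$ are symmetric signs, independent of each other and of $\zeta$.
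\end{remark}

\section{Applications}
We return to the two problems considered in \cite{Y}. Throughout this section, $\{X_k\}_{k=1}^\infty$ satisfies the assumptions of Theorem \ref{t2} with $q=2$.

We begin with sample covariance matrices. Let the $n$ columns of $\bY_{pn}$ be independent and distributed as $\X_p$, and put $\Sigma_p=\e\X_p\X_p^\top$. For this model, Theorem 3.1 in \cite{Y} requires $\sum_kk\varphi_k$ and $\sum_k\phi_k$ to converge. It is enough that their terms tend to zero.

\begin{theorem}\label{rm}
Let $k\varphi_k\to0$, $\phi_k\to0$, and $p/n\to c\in(0,\infty)$. Suppose that the matrices $\Sigma_p$ have bounded spectral norms and that their empirical spectral distributions converge weakly to $P$. Then the empirical spectral distribution of $n^{-1}\bY_{pn}\bY_{pn}^\top$ almost surely converges weakly to a law whose Stieltjes transform solves
\[s(z)=\int_0^\infty\frac{P(d\lambda)}{\lambda(1-c-czs(z))-z},\qquad {\rm Im}\,z>0.\]
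\end{theorem}

Now let $\{X_k\}_{k=1}^\infty$ be weakly stationary, with covariance function $c(h)$ and long-run variance $\sigma^2=\sum_{h\in\bZ}c(h)$. The kernel estimator of $\sigma^2$ with bandwidth $b=b(n)$ is
\[\wh\sigma_n^2=\frac1n\sum_{i,j=1}^nK\Big(\frac{|i-j|}b\Big)X_iX_j.\]
We use the following conditions:

$(a)$ $K$ is bounded, $K(0)=1$, and $K$ is continuous at zero and almost everywhere,

$(b)$ $\bar K(x)=\sup_{y\geqslant x}|K(y)|$ is square integrable on $[0,\infty)$,

$(c)$ for some $\gamma>0$, the limit $k_\gamma=\lim_{x\to0+}x^{-\gamma}(K(x)-1)$ is finite and the series $\Gamma_\gamma=\sum_{h\geqslant1}h^\gamma c(h)$ converges absolutely.

Apart from almost everywhere continuity, these are the conditions of \cite{Y}. The asymptotic mean squared error of $\wh\sigma^2_n$ is classical when fourth-order cumulants are summable (see Proposition 1 in Andrews \cite{A}). Under covariance conditions, \cite{Y} gives only an upper bound. We show that the classical formula remains true.

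\begin{theorem}\label{lv}
Let $k^2\varphi_k\to0$, $\sum_k\phi_k<\infty$, $b\to\infty$, and $b=o(n)$. Under $(a)$--$(b)$,
\[\frac nb\,\var(\wh\sigma_n^2)\to4\sigma^4\int_0^\infty K^2(x)\,dx.\]
Under $(a)$--$(c)$,
\[\e(\wh\sigma_n^2-\sigma^2)^2=\frac{4\sigma^4b}n\int_0^\infty K^2(x)\,dx+\frac{4(k_\gamma\Gamma_\gamma)^2}{b^{2\gamma}}+o\Big(\frac bn+\frac1{b^{2\gamma}}\Big).\]
\end{theorem}

Since $\varphi_k$ is monotone, the assumption $\sum_kk\varphi_k<\infty$ of \cite{Y} implies $k^2\varphi_k\to0$.

\section{Proofs}
Unless stated otherwise, $C$ denotes constants that depend only on $m$. Let $[p]=\{1,\ldots,p\}$. For $\bi=(i_1,\ldots,i_s)$, put $\Delta(\bi)=1+\max_ti_t-\min_ti_t$ and denote the joint cumulant of $X_{i_1},\ldots,X_{i_s}$ by $\kappa(\bi)$. Given $\Theta\geqslant0$, define, for $x>0$,
\[w_m(x)=\Theta x^{-m/2}\quad\text{and}\quad w_s(x)=\min\{1,\Theta x^{-m/2}\},\quad2\leqslant s\leqslant m-2.\]
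We need six lemmas. The first uses the standard device of cutting a cumulant at the largest gap (cf.\ Chapter 4 in Dedecker et al.\ \cite{D}).

\begin{lemma}\label{l1}
Let $\bi\in[p]^s$, where $2\leqslant s\leqslant m-2$ or $s=m$. If $(D_m)$ holds and the entries of $\bi$ are distinct, then $|\kappa(\bi)|\leqslant C\varphi_g$ for some $g\geqslant\Delta(\bi)/(2m)$, and
\begin{equation}\label{kap}
|\kappa(\bi)|\leqslant Cw_s(\Delta(\bi))
\end{equation}
with $\Theta=\Psi_p$. If $(R_m)$ holds, then \eqref{kap} holds for all $\bi$ with $\Theta=1+\Phi_0+\Psi_p$.
\end{lemma}

\noindent{\bf Proof.} We have
\begin{equation}\label{mc}
\kappa(\bi)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\e\prod_{t\in B}X_{i_t},
\end{equation}
where $\pi$ runs over the partitions of $[s]$. By H\"older's inequality, mixed moments of order at most $m-2$ lie in $[-1,1]$. Hence $|\kappa(\bi)|\leqslant C$ for $s\leqslant m-2$, and $|\kappa(\bi)|\leqslant C(1+\Phi_0)$ for $s=m$. This settles the case $\Delta(\bi)=1$, which arises only under $(R_m)$.

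Let $\Delta(\bi)\geqslant2$. Arrange the indices in non-decreasing order and let $g=i_{u+1}-i_u$ be the largest gap, so that $\Delta(\bi)/(2m)\leqslant g<p$. Replace the vector $(X_{i_{u+1}},\ldots,X_{i_s})$ by an independent copy. The cumulant then becomes zero. A moment in \eqref{mc} changes only if $B$ meets both sides of the gap, and in that case it changes by at most $\varphi_g$. Such a block has at least two elements, so the other moments in the same product lie in $[-1,1]$, both before and after the replacement. Changing the factors one at a time, we get $|\kappa(\bi)|\leqslant C\varphi_g\leqslant C\Psi_pg^{-m/2}$. Q.e.d.

\medskip
The second lemma is a known form of H\"older's inequality (cf.\ Finner \cite{F}).

\begin{lemma}\label{l2}
Let each of $F_1,\ldots,F_q$ be a finitely supported function of some of the integer variables $u_1,\ldots,u_v$. If every variable enters at least two of the functions, then $\sum_{u_1,\ldots,u_v}\prod_l|F_l|\leqslant\prod_l\|F_l\|$, where $\|F_l\|$ is taken over the variables of $F_l$.
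\end{lemma}

\noindent{\bf Proof.} Let $u_v$ enter $k\geqslant2$ functions. The sum over $u_v$ of the product of their absolute values is at most the product of their $\ell_k$ norms in $u_v$, and hence of their $\ell_2$ norms in $u_v$. Replacing each of these functions by its $\ell_2$ norm in $u_v$ preserves $\|F_l\|$, so we can use induction on $v$. Q.e.d.

\medskip
For $j\geqslant0$ and $u\in\bZ$, let $I_{j,u}=\bZ\cap(u2^j,(u+2)2^j]$. This interval has $2^{j+1}$ points. For a fixed $j$, every integer lies in exactly two such intervals, and every $\bi$ with $\Delta(\bi)\leqslant2^j$ has all its entries in one of them. The next lemma lets us sum over the scales $j$ without a logarithmic loss. This is what replaces the series $\Phi_1$ by the maximum $\Psi_p$.

\begin{lemma}\label{l3}
Let $d\geqslant1$, $q\geqslant2$, and $dq=m$. For a finitely supported array $a$ on $\bZ^d$, put $E_{j,u}(a)=2^{-jd/2}\sum_{\bi\in I_{j,u}^d}|a(\bi)|$. Then $\sum_{j,u}E_{j,u}(a)^q\leqslant C\|a\|^q$.
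\end{lemma}

\noindent{\bf Proof.} First let $d\geqslant2$. For $k\geqslant0$, let $a^{(k)}$ be the restriction of $a$ to $\{2^{k-1}<\Delta\leqslant2^k\}$. The cube $I_{j,u}^d$ contains at most $2^{j+1}2^{(k+1)(d-1)}$ points of this set, and none if $k>j+1$. By the Cauchy--Schwarz inequality,
\[\sum_uE_{j,u}(a^{(k)})^2\leqslant C2^{-(j-k)(d-1)}\|a^{(k)}\|^2.\]
Therefore,
\[\Big(\sum_uE_{j,u}(a)^2\Big)^{1/2}\leqslant C\sum_{k\leqslant j+1}2^{-(j-k)(d-1)/2}\|a^{(k)}\|.\]
The right side is a convolution with a summable sequence. Young's inequality gives $\sum_{j,u}E_{j,u}(a)^2\leqslant C\sum_k\|a^{(k)}\|^2=C\|a\|^2$, and the claim follows because $q\geqslant2$.

For $d=1$ we have $q\geqslant4$, and we argue as Hedberg \cite{He} does for fractional integrals. Let $\|a\|=1$, and let $a^*(i)$ be the supremum of the averages of $|a|$ over the intervals containing $i$. The Hardy--Littlewood maximal inequality states that $\|a^*\|\leqslant C$. For every $i\in I_{j,u}$, we have $E_{j,u}(a)\leqslant2\min\{2^{j/2}a^*(i),1\}$. Averaging the $q$th power of this bound over $i\in I_{j,u}$ and writing $z_{ij}=2^ja^*(i)^2>0$, we get
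\[\sum_{j,u}E_{j,u}(a)^q\leqslant2^q\sum_{i,j}2^{-j}\min\{z_{ij}^{q/2},1\}=2^q\sum_ia^*(i)^2\sum_j\min\{z_{ij}^{q/2-1},z_{ij}^{-1}\}\leqslant C.\]
Q.e.d.

\medskip
Consider the table $V=[q]\times[d]$ with $q$ rows. For $\bi\in[p]^V$, let $\bi_l\in[p]^d$ be the $l$th row of $\bi$, and let $\bi_B$ be the restriction of $\bi$ to $B\subset V$. We call a partition of $V$ {\it admissible} if each of its blocks meets at least two rows.

\begin{lemma}\label{l4}
Let $d\geqslant1$, $q\geqslant2$, and either $dq=m$ or $dq\leqslant m-2$. For every $\Theta\geqslant0$, every admissible partition $\pi$, and every array $a$ on $[p]^d$,
\[\sum_{\bi\in[p]^V}\prod_{l=1}^q|a(\bi_l)|\prod_{B\in\pi}w_{|B|}(\Delta(\bi_B))\leqslant C\Theta^{dq/m}\|a\|^q.\]
\end{lemma}

\noindent{\bf Proof.} Extend $a$ by zero to $\bZ^d$. Since $\pi$ has no singletons, either it is a single block of size $m$, or all its blocks have sizes between $2$ and $m-2$. Considering the $j$ with $2^{j-1}<\Delta(\bi_B)\leqslant2^j$, we see that
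\begin{equation}\label{dy}
w_{|B|}(\Delta(\bi_B))\leqslant\sum_{j\geqslant0}w_{|B|}(2^{j-1})\sum_{u}\mathbf 1\{\bi_B\in I_{j,u}^B\}.
\end{equation}
In the first case, \eqref{dy} bounds our sum by $2^{m/2}\Theta\sum_{j,u}E_{j,u}(a)^q$, and Lemma \ref{l3} applies.

In the second case, use \eqref{dy} for every block $B$, with summation variables $j_B$ and $u_B$, and fix the scales $j_B$. Let $B(l,t)$ be the block containing the cell $(l,t)$. The sum over $\bi$ factorizes into $\prod_lF_l$, where $F_l$ is the sum of $|a|$ over the box $\prod_{t=1}^dI_{j_{B(l,t)},u_{B(l,t)}}$. Thus $F_l$ is a function of those $u_B$ for which $B$ meets row $l$. The box has $2^d\prod_t2^{j_{B(l,t)}}$ points, and, as these $u_B$ vary, each point is covered at most $2^d$ times. By the Cauchy--Schwarz inequality,
\[\|F_l\|\leqslant2^d\|a\|\prod_{t=1}^d2^{j_{B(l,t)}/2}.\]
Since $\pi$ is admissible, Lemma \ref{l2} gives $\sum_{(u_B)}\prod_lF_l\leqslant C\|a\|^q\prod_B2^{j_B|B|/2}$. It remains to sum over the scales. For $2\leqslant s\leqslant m-2$, splitting at $2^j=\Theta^{2/m}$ leaves two geometric series, and
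\[\sum_{j\geqslant0}2^{js/2}w_s(2^{j-1})\leqslant C\sum_{j\in\bZ}2^{js/2}\min\{1,\Theta2^{-jm/2}\}\leqslant C\Theta^{s/m}.\]
We multiply these bounds over the blocks and use $\sum_B|B|=dq$. Q.e.d.

\medskip
Next we recall Appell polynomials (see Giraitis and Surgailis \cite{GS}). For $z,x\in\bR^p$ and $\bi\in[p]^h$, $h\leqslant m$, let
\[G(z)=\sum_{s=0}^m\frac{\e(z^\top\X_p)^s}{s!},\qquad P_\bi(x)=\frac{\partial^h}{\partial z_{i_1}\cdots\partial z_{i_h}}\,\frac{\exp(z^\top x)}{G(z)}\bigg|_{z=0}.\]
In particular, $P_i(x)=x_i$ and $P_{ij}(x)=x_ix_j-\e X_iX_j$. The following two identities are known, and we prove them for completeness.

\begin{lemma}\label{l5}
If $dq\leqslant m$ and $\bi\in[p]^V$, then
\begin{equation}\label{diag}
\e\prod_{l=1}^qP_{\bi_l}(\X_p)=\sum_{\pi\text{ admissible}}\ \prod_{B\in\pi}\kappa(\bi_B).
\end{equation}
If $f$ is a polynomial of degree at most $d\leqslant m$, then
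\begin{equation}\label{app}
f(x)=\e f(\X_p)+\sum_{h=1}^d\frac1{h!}\sum_{\bi\in[p]^h}(\e\nabla^hf(\X_p))(\bi)\,P_\bi(x).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} The derivatives of $\log G$ at zero of orders up to $m$ are the cumulants. Put $H=\log G(z^1+\ldots+z^q)-\sum_l\log G(z^l)$, where $z^l\in\bR^p$. Attach to the cell $(l,t)$ the derivative in the coordinate of $z^l$ with index $\bi(l,t)$, and let $\partial_B$ be the product of these derivatives over $B$. The left side of \eqref{diag} equals $\partial_V\exp(H)$ at zero, which is $\sum_\pi\prod_{B\in\pi}\partial_BH(0)$ with $\pi$ running over all partitions of $V$. Here $\partial_BH(0)=0$ if $B$ lies in one row, and $\partial_BH(0)=\kappa(\bi_B)$ otherwise.

For $f(x)=(z^\top x)^s/s!$ with $s\leqslant d$, \eqref{app} is the part of degree $s$ in $z$ of the identity $\exp(z^\top x)=G(z)\cdot\exp(z^\top x)/G(z)$. Such $f$ span the polynomials of degree at most $d$. Q.e.d.

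\medskip
Condition $(D_m)$ says nothing about products with repeated factors. The last lemma removes them before any expectation is taken. For $d=1$ the idea goes back to Gaposhkin \cite{G} and M\'oricz \cite{M}.

\begin{lemma}\label{l6}
Let $d\in\{1,2\}$, $q$ be even, and $dq=m$. If $d=1$, let $y\in\bR^p$ and $S=\|y\|$. If $d=2$, let $y$ be a symmetric $p\times p$ matrix with zero diagonal and $S=(\|y\|^2+\sum_i(\sum_jy_{ij})^2)^{1/2}$. Let $T$ be the sum of all entries of $y$, and let $M$ be the sum of $\prod_ly(\bi_l)$ over those $\bi\in[p]^V$ whose $m$ entries are distinct. Then $T^q\leqslant2M+CS^q$.
\end{lemma}

\noindent{\bf Proof.} The indicator that the entries of $\bi$ are distinct is the product of $1-\mathbf 1\{\bi(v)=\bi(v')\}$ over all pairs of different cells. Expanding it gives $M=\sum_\pi c_\pi T_\pi$. Here $\pi$ runs over the partitions of $V$, $T_\pi$ is the sum of $\prod_ly(\bi_l)$ over all $\bi$ that are constant on each block, and $|c_\pi|\leqslant C$. The partition into singletons contributes exactly $T^q$.

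Take any other $\pi$. If a block contains two cells of one row, then $T_\pi=0$, since $y$ has zero diagonal. Otherwise every non-singleton block meets at least two rows. Sum first over the indices of the singletons. Each row made of singletons produces a factor $T$, and the number $h$ of such rows is at most $q-2$. Each other row produces a function of the remaining indices, of the form $y_i$, $y_{ij}$, or $\sum_jy_{ij}$, with norm at most $S$. By Lemma \ref{l2}, $|T_\pi|\leqslant|T|^hS^{q-h}$. Young's inequality now yields
\[|M-T^q|\leqslant C\sum_{h=0}^{q-2}|T|^hS^{q-h}\leqslant T^q/2+CS^q.\]
Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{t1}.} To get \eqref{lin}, apply Lemma \ref{l6} to $y_i=a_iX_i$ and the table with $m$ rows and one column. Only distinct indices occur in $M$. So \eqref{diag} and Lemmas \ref{l1} and \ref{l4} with $\Theta=\Psi_p$ give $|\e M|\leqslant C\Psi_p\|a\|^m$. By Minkowski's inequality, $\|S\|_m^2\leqslant\sum_ia_i^2\|X_i\|_m^2$, that is, $\e S^m\leqslant\Phi_0\|a\|^m$. This proves \eqref{lin}.

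For \eqref{quad}, we may take $A$ symmetric, because passing to $(A+A^\top)/2$ preserves the form and does not increase the norm. Apply Lemma \ref{l6} with $d=2$ and
\[y_{ij}=a_{ij}(X_iX_j-\e X_iX_j)=a_{ij}P_{ij}(\X_p).\]
Then $T=\X_p^\top A\X_p-\e\X_p^\top A\X_p$ and $\e T^q\leqslant2\e M+C\e S^q$.
\\
{\it Control of $M$.} By \eqref{diag} and Lemmas \ref{l1} and \ref{l4} with $\Theta=\Psi_p$,
\[|\e M|\leqslant C\sum_{\pi\text{ admissible}}\ \sum_{\bi\in[p]^V}\prod_{l=1}^q|A(\bi_l)|\prod_{B\in\pi}w_{|B|}(\Delta(\bi_B))\leqslant C\Psi_p\|A\|^q.\]
{\it Control of $S$.} Put $Z_i=\sum_ja_{ij}X_j$, so that $\sum_jy_{ij}=X_iZ_i-\e X_iZ_i$. By the Cauchy--Schwarz inequality and \eqref{lin},
\[\Big\|\sum_jy_{ij}\Big\|_q\leqslant2\|X_i\|_m\|Z_i\|_m\leqslant C(\Phi_0+\Psi_p)^{1/q}\Big(\sum_ja_{ij}^2\Big)^{1/2}.\]
Also, $\|y_{ij}\|_q\leqslant2\Phi_0^{1/q}|a_{ij}|$. Hence, by Minkowski's inequality,
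\[\|S\|_q^2\leqslant\sum_{i,j}\|y_{ij}\|_q^2+\sum_i\Big\|\sum_jy_{ij}\Big\|_q^2\leqslant C(\Phi_0+\Psi_p)^{2/q}\|A\|^2.\]
The two estimates give \eqref{quad}. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{t2}.} By \eqref{quad} and the triangle inequality, it suffices to treat diagonal $A$. For $q\geqslant4$, the variables $Y_k=(X_k^2-\e X_k^2)/2$ satisfy $(D_q)$ with coefficients $\phi_k$, $\e|Y_k|^{q-2}\leqslant1$, and $\e Y_k^q\leqslant\Phi_0$. So the claim follows from \eqref{lin} with $q$ in place of $m$. For $q=2$ we argue as in \cite{Y}. Treating positive and negative entries separately, we may assume that all $a_{ii}\geqslant0$. Then
\[\var\Big(\sum_ia_{ii}X_i^2\Big)\leqslant\Phi_0\|A\|^2+\sum_{i\ne j}a_{ii}a_{jj}\phi_{|i-j|}\leqslant(\Phi_0+2\Psi_p')\|A\|^2.\]
Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{t3}.} Let $(R_m)$ hold and $\Theta=1+\Phi_0+\Psi_p$. For $1\leqslant h\leqslant d$, either $hq=m$ or $hq\leqslant m-2$. By \eqref{diag} and Lemmas \ref{l1} and \ref{l4} for the table $[q]\times[h]$, every array $a$ on $[p]^h$ satisfies
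\[\e\Big(\sum_{\bi\in[p]^h}a(\bi)P_\bi(\X_p)\Big)^q\leqslant C\Theta^{hq/m}\|a\|^q.\]
The claim follows from \eqref{app} and the triangle inequality.

In the bounded case we pass to two-valued variables, as Karagulyan \cite{K} does. Given $\{X_k\}_{k=1}^\infty$, let $\xi_k\in\{-1,1\}$ be conditionally independent with means $X_k$. Products of distinct $\xi_k$'s have the same expectations as the corresponding products of $X_k$'s. Since $\xi_k^2=1$ and cancelling factors cannot shorten a gap, $\{\xi_k\}_{k=1}^\infty$ satisfies $(R_m)$. For $f$ affine in each variable, $\nabla^hf(\X_p)$ is the conditional expectation of $\nabla^hf(\xi_1,\ldots,\xi_p)$ for every $h\geqslant0$. It remains to apply the first case and Jensen's inequality. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{t4}.} We start from signs with limited independence and spread each of them over many coordinates, so that all covariances become small.
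\\
{\it Step 1: the signs.} We use the construction from BCH codes due to Alon, Babai, and Itai \cite{ABI}. Let $\mathbb F$ be the field with $N=2^j$ elements, and let $\chi:\mathbb F\to\{-1,1\}$ be a non-trivial additive character. Take independent and uniformly distributed $\varepsilon\in\{-1,1\}$ and $\beta_1,\ldots,\beta_{r-1}\in\mathbb F$. Put
\[\eta_x=\varepsilon\,\chi\Big(\sum_{l=1}^{r-1}\beta_lx^{2l-1}\Big),\qquad x\in\mathbb F.\]
Suppose that $U\subset\mathbb F$ is non-empty and $\e\prod_{x\in U}\eta_x\ne0$. Then $|U|$ is even and $\sum_{x\in U}x^l=0$ for all odd $l\leqslant2r-3$. Since squaring is additive in $\mathbb F$, the vectors $(1,x,\ldots,x^{2r-2})$, $x\in U$, sum to zero. Any $2r-1$ such vectors are linearly independent, so $|U|\geqslant2r$. Note also that the event $\Omega_0=\{\eta_x=1\text{ for all }x\}$ has probability at least $N^{1-r}/2$.
\\
{\it Step 2: one block.} Let $n$ be odd and $L=dNn$. Split $[L]$ into sets $J_{x,t}$ of size $n$, where $x\in\mathbb F$ and $t\in[d]$. For $z\in\{-1,1\}^L$, put
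\[s_{x,t}=\sum_{i\in J_{x,t}}z_i,\qquad W_x=\prod_{t=1}^ds_{x,t},\qquad f(z)=\frac1{\sqrt{Nn^d}}\sum_{x\in\mathbb F}W_x.\]
The polynomial $f$ is multilinear and homogeneous of degree $d$, and its squared coefficients sum to one. Let $\e_0$ refer to the uniform law on $\{-1,1\}^L$. Given $\eta$, let $\xi$ have density $\prod_x(1+\eta_x\sgn W_x)$ with respect to this law. Write $z_I=\prod_{i\in I}z_i$. If $I\subset[L]$ is non-empty and $U$ is the set of $x$ for which $I$ meets $\bigcup_tJ_{x,t}$, then
\[\e\xi_I=\Big(\e\prod_{x\in U}\eta_x\Big)\prod_{x\in U}\prod_{t=1}^d\theta_{x,t},\qquad\theta_{x,t}=\e_0\big(z_{I\cap J_{x,t}}\sgn s_{x,t}\big).\]
If $I\cap J_{x,t}$ is empty, then $\theta_{x,t}=0$. If it contains some $i$, we average over $z_i$ first. The average of $z_i\sgn s_{x,t}$ over $z_i$ is non-negative, so
\[|\theta_{x,t}|\leqslant\e_0(z_i\sgn s_{x,t})=n^{-1}\e_0|s_{x,t}|\leqslant n^{-1/2}.\]
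Together with Step 1, this shows that, for non-empty $I$,
\begin{equation}\label{small}
|\e\xi_I|\leqslant n^{-dr},\qquad\text{and}\qquad\e\xi_I=0\ \text{ if }|I|<2dr.
\end{equation}

Conditionally on $\Omega_0$, each $W_x(\xi)$ is distributed as $|W_x|$ under the uniform law. Since $\e_0s_{x,t}^2=n$ and $\e_0s_{x,t}^4\leqslant3n^2$, H\"older's inequality gives $\e_0|s_{x,t}|\geqslant\sqrt{n/3}$. Thus, given $\Omega_0$, $f(\xi)$ is non-negative, with mean at least $3^{-d/2}\sqrt N$ and second moment at most $N$. By the Paley--Zygmund inequality, $\p(f(\xi)\geqslant3^{-d/2}\sqrt N/2\mid\Omega_0)\geqslant3^{-d}/4$. Hence
\begin{equation}\label{big}
\e|f(\xi)|^\nu\geqslant c_0N^{\nu/2-r+1},
\end{equation}
where $c_0>0$ depends only on $d$ and $\nu$. The exponent is positive, and the bound does not depend on $n$.
\\
{\it Step 3: the sequence.} For each $N=2^j$, choose $k\geqslant dN$ with $k^{dr}\varphi_k\geqslant2(3dN)^{dr}$. Let $n$ be the largest odd integer not exceeding $k/(dN)$. Then $L\leqslant k$ and $n\geqslant k/(3dN)$, so that
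\begin{equation}\label{choice}
2n^{-dr}\leqslant\varphi_k\leqslant\varphi_L.
\end{equation}
Take the resulting vectors $\xi$, $j=1,2,\ldots$, to be independent, and write them one after another to form $\{X_k\}_{k=1}^\infty$. Let $f_j$ be the polynomial $f$ of the $j$th block. Then $(2)$ follows from \eqref{big}. By \eqref{small}, any $2dr-1$ of the variables are independent symmetric signs.

It remains to check \eqref{cov}. If $i_u$ and $i_{u+1}$ lie in different blocks, the covariance is zero. Otherwise they lie in one block $\xi$ of length $L>i_{u+1}-i_u$. After cancelling squares and using the independence of the blocks, the covariance becomes $\cov(\xi_I,\xi_{I'})$ times a number in $[-1,1]$, where $I$ and $I'$ are disjoint. It is zero if $I$ or $I'$ is empty. Otherwise, by \eqref{small} and \eqref{choice}, its absolute value is at most $2n^{-dr}\leqslant\varphi_{i_{u+1}-i_u}$. Q.e.d.

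\medskip
\noindent{\bf Proof of Corollary \ref{c1}.} If $(1)$ holds, then $\Psi_p$ is bounded for $m=4r$. Since $\nu\leqslant2r$, $(2)$ follows from \eqref{quad} with $q=2r$ and Jensen's inequality. If $(1)$ fails, Theorem \ref{t4} with $d=2$ contradicts $(2)$. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{rm}.} Under our assumptions on $p/n$ and $\Sigma_p$, Theorem 1.1 in Bai and Zhou \cite{BZ} gives the conclusion provided that $\e|\X_p^\top A_p\X_p-\tr(A_p\Sigma_p)|^2=o(p^2)$ for all non-random matrices $A_p$ with bounded spectral norms. Considering real and imaginary parts, we may take $A_p$ real. We have $\|A_p\|^2=O(p)$, $\Psi_p=o(p)$, and $\Psi_p'=o(p)$, so Theorem \ref{t2} gives the required bound. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{lv}.} Here $\Psi_p$ and $\Psi'_p$ are bounded, $c(h)=O(h^{-2})$, and constants may depend on $K$ and on the law of the sequence. Put $g(h)=K(|h|/b)$ for $h\ne0$ and $g(0)=0$. Let $A=(a_{ij})_{i,j=1}^n$ with $a_{ij}=g(i-j)$, and let $J=\int_0^\infty K^2(x)\,dx$.

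For $x>0$, the functions $K(\lceil bx\rceil/b)$ and $K((\lceil bx\rceil+1)/b)$ are dominated by $\bar K(x)$ and tend to $K(x)$ almost everywhere. Also, $\|A\|^2=\sum_{|h|<n}(n-|h|)g(h)^2$ and $b=o(n)$. By dominated convergence,
\begin{equation}\label{g}
\sum_hg(h)^2=O(b),\quad\sum_h(g(h+1)-g(h))^2=o(b),\quad\|A\|^2=(2J+o(1))nb.
\end{equation}
We have $n\wh\sigma_n^2=\sum_iX_i^2+\X_n^\top A\X_n$, and the first term has variance $O(n)$ by Theorem \ref{t2}. So the first claim amounts to $\var(\X_n^\top A\X_n)=(4\sigma^4J+o(1))nb$. By \eqref{diag},
\[\var(\X_n^\top A\X_n)=2\tr((A\Sigma_n)^2)+R,\qquad R=\sum_{i,j,k,l}a_{ij}a_{kl}\kappa(i,j,k,l).\]
Write $A\Sigma_n=\sum_hc(h)A_h$, where $A_h$ has entries $g(i-j-h)\mathbf 1\{j+h\in[n]\}$. Then $\|A_h\|\leqslant\|A\|$, and \eqref{g} gives $\|A_h-A\|^2=o(nb)$ for each fixed $h$. Hence $\|A\Sigma_n-\sigma^2A\|^2=o(nb)$ and $2\tr((A\Sigma_n)^2)=(4\sigma^4J+o(1))nb$.

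We now show that $R=o(nb)$. Let $Z_i=\sum_ja_{ij}X_j$. Inclusion--exclusion over the coincidences between $\{i,j\}$ and $\{k,l\}$ gives $R=R_1+4R_2-2R_3$, where $R_1$ is the part of $R$ with four distinct indices,
\[R_2=\sum_i\big(\cov(X_i^2,Z_i^2)-2(\e X_iZ_i)^2\big),\quad R_3=\sum_{i,j}a_{ij}^2\big(\cov(X_i^2,X_j^2)-2c(i-j)^2\big).\]
Fix an integer $L\geqslant1$ and put $\epsilon_L=\sup_{k\geqslant L/8}k^2\varphi_k$.
\\
{\it Control of $R_1$.} The terms with $\Delta\leqslant L$ contribute $O(nL^3)$. For the others, Lemma \ref{l1} gives $|\kappa|\leqslant C\epsilon_L\Delta^{-2}$. By Lemma \ref{l4} with a single block, $|R_1|\leqslant C\epsilon_Lnb+o(nb)$.
\\
{\it Control of $R_2$.} Uniformly in $i$, we have $\e X_iZ_i=O(1)$ and, by \eqref{lin} and \eqref{g}, $\|Z_i\|_4^2=O(b)$ and $\|Z_{i+1}-Z_i\|_4^2=o(b)$. Split $[n]$ into at most $n/L+1$ intervals $I$ of length at most $L$, and let $i(I)$ be the first point of $I$. Then $\|Z_i^2-Z_{i(I)}^2\|_2=o(b)$ uniformly in $I$ and $i\in I$. Also, $\var(\sum_{i\in I}X_i^2)\leqslant CL$. Therefore,
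\[|R_2|\leqslant\sum_I\Big|\cov\Big(\sum_{i\in I}X_i^2,Z_{i(I)}^2\Big)\Big|+o(nb)\leqslant\frac{Cnb}{\sqrt L}+o(nb).\]
{\it Control of $R_3$.} The numbers $\cov(X_i^2,X_j^2)$, $i,j\in[n]$, have a non-negative sum, and their positive parts sum to $O(n)$. So their absolute values sum to $O(n)$, and $R_3=O(n)$.

Letting $n\to\infty$ and then $L\to\infty$, we get $R=o(nb)$, which proves the first claim.

Finally, the bias equals
\[\e\wh\sigma_n^2-\sigma^2=2\sum_{h\geqslant1}(K(h/b)-1)c(h)-2\sum_{h\geqslant1}\min\{h/n,1\}K(h/b)c(h).\]
Under $(c)$, the function $x^{-\gamma}(K(x)-1)$ is bounded, so the first term is $(2k_\gamma\Gamma_\gamma+o(1))b^{-\gamma}$ by dominated convergence. The second term is $O(n^{-1}\log n)=o(\sqrt{b/n})$. Adding the squared bias to the variance gives the second claim. Q.e.d.

\end{document}
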